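\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\Bc{\mathcal{B}}
\def\Jc{\mathcal{J}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Wc{\mathcal{W}}
\def\X{\mathsf{X}}
\def\ed{\,\mathrm{d}}
\def\brho{\boldsymbol{\rho}}
\def\bF{\boldsymbol{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The central path of dynamical optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Natale and Todeschi solve their finite volume discretization of the Benamou--Brenier problem by adding a logarithmic barrier of weight $\mu$, which makes the solution positive, smooth and unique. We ask which of these properties survive mesh refinement. On a cube of any dimension, and for arbitrary probability measures, we prove that the potential of the continuous barrier problem is $C^{1,1}$ and that $\sqrt{\mu/\rho}$ is Lipschitz, with spatial bounds that depend neither on $\mu$ nor on the data. Positivity therefore always survives. Smoothness and uniqueness survive for all data exactly when $d\le 2$: in higher dimension, all but $O(\mu)$ of the mass can stay singular and travel along straight lines. We also prove that the discrete solutions converge to this continuous problem, and we study the end of the path as $\mu\to0$.
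\end{abstract}

\maketitle

\section{Introduction}

The dynamical formulation of optimal transport \cite{BB} is convex but degenerate. Its solutions have vacuum regions, they can be singular measures, and they need not be unique. Interior point methods address these difficulties together. One adds to the kinetic energy a logarithmic barrier of weight $\mu$, and follows the resulting curve of minimizers, the central path, as $\mu$ decreases. Natale and Todeschi \cite{NT} developed this strategy for finite volume schemes, and in the experiments of \cite{FTNB} the number of Newton steps hardly depends on the mesh. The regularizing effect of the barrier, however, has been established only on a fixed mesh. For example, \cite[Proposition 4.3]{NT} bounds the density from below by $C\mu$, but the constant obtained there contains the volume of a time-space cell as a factor.

In this work we ask what remains of this effect when the mesh is refined. The answer has three parts. First, we prove a second order estimate which holds uniformly along the continuous central path, and deduce from it when the solution is positive, smooth and unique. Then we show that this path is the limit of the discrete one. Finally, we use the uniformity in $\mu$ to describe its end point.

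\subsection{Dynamical formulation}

We work on $\Omega=[0,1]^d$, the domain of the computations in \cite{NT,FTNB}, and set $Q=(0,1)\times\Omega$. Let $\rho^{in},\rho^f$ be probability measures on $\Omega$. A pair $(\rho,u)$ is \emph{admissible} if $t\mapsto\rho_t$ is a weakly continuous curve of probability measures on $\Omega$ from $\rho^{in}$ to $\rho^f$, $u\in L^2(\rho)$, and $\partial_t\rho+\dv(\rho u)=0$ in the sense of distributions on $(0,1)\times\R^d$. We denote by $\rho^a$ the density of the absolutely continuous part of $\rho$ and by $\rho^\perp$ its singular part. Set
\[
\Bc(\rho,u)=\frac12\int_Q|u|^2\ed\rho,\qquad \Jc(\rho)=-\int_Q\log\rho^a\ed x\ed t\in[0,+\infty].
\]
The minimum of $\Bc$ is $\Wc:=W_2^2(\rho^{in},\rho^f)/2$, and we call its minimizers geodesics. The barrier problem is
\begin{equation}\label{eq:P}
\inf\{\Bc(\rho,u)+\mu\Jc(\rho)\,:\,(\rho,u)\text{ admissible}\}.
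\end{equation}

The slack and the dual value of a potential $\psi$ are
\[
s[\psi]=-\partial_t\psi-\tfrac12|\nabla\psi|^2,\qquad
\Kc(\psi)=\int_\Omega\psi(1,\cdot)\ed\rho^f-\int_\Omega\psi(0,\cdot)\ed\rho^{in}.
\]
Testing the continuity equation with $\psi\in C^1(\overline Q)$ gives
\begin{equation}\label{eq:gap}
\Bc(\rho,u)-\Kc(\psi)=\int_Q\Big(s[\psi]+\frac12|u-\nabla\psi|^2\Big)\ed\rho .
\end{equation}
The formal optimality conditions for \eqref{eq:P} are
\begin{equation}\label{eq:KKT}
\partial_t\rho+\dv(\rho\nabla\phi)=0,\qquad s=s[\phi],\qquad \rho s=\mu .
\end{equation}

\subsection{Regularity}

Our main result (theorems \ref{th:main} and \ref{th:measures}) is that the potential and the slack satisfy
\begin{equation}\label{eq:main}
|\nabla^2\phi|\le\Lambda(t),\qquad|\nabla\sqrt s|\le\Lambda(t),\qquad\text{where }\ \Lambda(t):=\frac{C_d}{t(1-t)}
\end{equation}
and $C_d\ge1$ depends only on the dimension. In particular $\rho\ge c\mu t^2(1-t)^2$ for all data and all $\mu\le1$. Moreover, if $s(t,x_0)=0$, then $\rho(t,x)$ is bounded from below by a multiple of $|x-x_0|^{-2}$. This is incompatible with finite mass when $d\le2$, and the solution is then analytic and unique. When $d\ge3$ the slack can indeed vanish. It does so along straight lines, which can carry almost all the mass, and uniqueness can fail (theorems \ref{th:singular} and \ref{th:sharp}).

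System \eqref{eq:KKT} is a first order mean field planning problem with coupling $-\mu/\rho$. Lions \cite{Lions} observed that such systems are elliptic equations in time-space, and this led to classical solutions for regular positive data \cite{Munoz,Porretta}. For rough data, Sobolev estimates were proved in \cite{GMST}. Lavenant and Santambrogio \cite{LS} obtained local upper bounds on the density for penalizations at least as convex as the entropy. For weaker convexity, such as that of the barrier, their argument needs extra integrability of the data. Interior lower bounds and finer regularity are known in dimension one \cite{MM,CMP}. We are not aware of an earlier pointwise second order estimate which is uniform both in the data and in the strength of the penalization. For $\mu=0$, it is known that the velocity is Lipschitz on the support of a geodesic \cite{BeBu} and that $C^{1,1}$ subsolutions can be constructed by regularization \cite{Bernard}. Estimate \eqref{eq:main} says that the whole central path has this regularity, including in the vacuum.

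The proof is guided by an analogy with maximal hypersurfaces in Minkowski space, in which $s>0$ corresponds to being spacelike. Estimate \eqref{eq:main} plays the role of the Cheng--Yau curvature bound \cite{CY}, and the singular lines that of the light rays of Bartnik and Simon \cite{BS}. The equation is different and we use none of these results, but our cutoff arguments are modelled on those of Bartnik \cite{Bartnik} and Korevaar \cite{Korevaar}. That a logarithmic penalization can allow singular parts from dimension three on is known in moment problems \cite{BL}.

\subsection{Numerical solution}

For $\mu=0$, Lavenant \cite{Lavenant} proved weak convergence of a large class of discretizations for arbitrary measures, and rates for the cost were obtained in \cite{NT,IL}. For fixed $\mu>0$, we prove that the densities computed by the scheme of \cite{NT}, with linear reconstruction and with or without nested meshes, converge in measure to $\mu/s$. The $L^1$ error tends exactly to the mass of the singular part (theorem \ref{th:discrete}). Note that this transfers our lower bound to the scheme outside a set of vanishing volume, and not cell by cell.

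As $\mu\to0$, the velocity converges locally uniformly on the support of any geodesic. Under strict complementarity the potential converges everywhere to an analytic center, as in finite dimension \cite{McLinden}. The error on the cost is then asymptotic to $\mu$ times the volume of the vacuum (theorem \ref{th:limit}).

\subsection{Structure of the paper}

In section \ref{sec:classical} we prove \eqref{eq:main} for smooth solutions. Section \ref{sec:measures} treats arbitrary measures. Section \ref{sec:discrete} is devoted to the finite volume scheme and section \ref{sec:limit} to the limit $\mu\to0$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

\section{Classical solutions}\label{sec:classical}

\subsection{The elliptic equation}

A \emph{classical solution} on a time interval $I$ is a smooth function $\phi$ on $I\times\R^d$ such that $v:=\nabla\phi$ is bounded, $s:=s[\phi]>0$, and
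\begin{equation}\label{eq:pde}
\partial_t(1/s)+\dv(v/s)=0 .
\end{equation}
The parameter $\mu$ does not appear here. Set $D=\partial_t+v\cdot\nabla$ and $E=-\partial_t\phi=s+|v|^2/2$. The definition of $s$ and equation \eqref{eq:pde} give
\begin{equation}\label{eq:D}
D\phi=\tfrac12|v|^2-s,\qquad Dv=-\nabla s,\qquad Ds=s\Delta\phi .
\end{equation}
We introduce the operators
\[
\Lc w=\partial_t^2w+2v\cdot\nabla\partial_tw+\nabla^2w(v,v)+s\Delta w,\qquad \X w=(Dw,\sqrt s\,\nabla w).
\]
The operator $\Lc$ is elliptic, and $\Lc f(w)=f'(w)\Lc w+f''(w)|\X w|^2$. By \eqref{eq:D} we also have $\Lc w=D(Dw)+\dv(s\nabla w)$. The divergence of the second identity in \eqref{eq:D} reads $D\Delta\phi+|\nabla^2\phi|^2=-\Delta s$, where $|\cdot|$ is the Frobenius norm. Hence
\begin{equation}\label{eq:L}
\Lc\phi=0,\qquad \Lc\log s=-|\nabla^2\phi|^2 .
\end{equation}
If $w$ is a first derivative of $\phi$, in time or in space, the same derivative of $s$ is $-Dw$. Differentiating $\Lc\phi=0$, we thus find $\Lc w+2Dv\cdot\nabla w-\Delta\phi\,Dw=0$, that is
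\begin{equation}\label{eq:Lw}
\Lc w=\beta\cdot\X w,\qquad \beta:=(\Delta\phi,\,2\nabla s/\sqrt s).
\end{equation}

Equation \eqref{eq:pde} is also the Euler--Lagrange equation of $\int H(\nabla_{t,x}\phi)$, where $H(p_0,p)=-\log(-p_0-|p|^2/2)$. The first derivatives of $\phi$ therefore solve $\dv_{t,x}(A\nabla_{t,x}w)=0$, with
\begin{equation}\label{eq:A}
A=\nabla^2H(\nabla_{t,x}\phi),\qquad A(q_0,q)\cdot(q_0,q)=\frac{(q_0+v\cdot q)^2}{s^2}+\frac{|q|^2}{s}.
\end{equation}
A lower bound on $s$ and an upper bound on $E$ make this equation uniformly elliptic. The De Giorgi--Nash and Schauder estimates \cite{GT} then bound all higher derivatives of $\phi$ in the interior.

For $z=(t,x)$ and $z'=(t',x')$ with $t<t'$, let $\gamma$ be the affine path from $z$ to $z'$. We define the \emph{defect}
\begin{equation}\label{eq:kappa}
\kappa(z,z'):=\phi(z)-\phi(z')+\frac{|x'-x|^2}{2(t'-t)}=\int_t^{t'}\Big(s+\frac12|v-\dot\gamma|^2\Big)(r,\gamma(r))\ed r>0 .
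\end{equation}
Given $T>0$ and nonempty closed sets $S_\pm\subset\R^d$, we set
\[
G_T(z;S_-,S_+)=\min_{y\in S_-}\kappa\big((t-T,y),z\big)+\min_{y\in S_+}\kappa\big(z,(t+T,y)\big),
\]
and we write $G_T(z)$ when $S_\pm=\R^d$. The minima are attained since $v$ is bounded.

Finally, the class of classical solutions is invariant under translations, addition of constants, and the transformations
\[
-\phi(-t,x),\qquad \phi(t,x+t\xi)-\xi\cdot x-\tfrac t2|\xi|^2,\qquad \frac T{R^2}\,\phi(Tt,Rx).
\]
The first two, time reversal and change of frame, preserve $s$ and $\kappa$ at corresponding points. The third multiplies $s$ by $T^2/R^2$, $\kappa$ by $T/R^2$, and both $\nabla^2\phi$ and $\nabla\sqrt s$ by $T$. The fact that this last factor does not depend on $R$ is the reason why \eqref{eq:main} is uniform.

\subsection{A priori estimates}

The first lemma bounds the slack at a point from below by the defect of the best broken line through it.

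\begin{lemma}\label{lem:lower}
Let $z_0=(t_0,x_0)$ and let $\phi$ be a classical solution on $[t_0-T,t_0+T]$. Suppose that $s(t_0\pm T,\cdot)\ge\lambda$ outside $S_\pm$, for some $\lambda\in(0,+\infty]$. Then
\[
s(z_0)\ge c\min\{G_T(z_0;S_-,S_+)/T,\ \lambda\}.
\]
\end{lemma}

\begin{proof}
We may assume that $z_0=0$, $\phi(0)=0$ and, scaling with $R=T$, that $T=1$. Let $\delta_-$ and $\delta_+$ be the two minima defining $G_1$. Reversing time if necessary, we have $\delta:=\delta_+\ge\delta_-$. After a change of frame, $\delta_-$ is attained at $y=0$, so that $\phi(-1,0)=\delta_-$. By \eqref{eq:kappa} and the definition of $\delta_+$,
\[
\phi(t,x)\le\delta+\frac{|x|^2}{2(1+t)}\quad\text{for }t>-1,\qquad \phi(1,y)\le-\delta+\frac{|y|^2}2\quad\text{for }y\in S_+ .
\]
Averaging these at $t=1$ with weights $2/5$ and $3/5$ gives $\phi(1,y)\le-\delta/5+2|y|^2/5$ on $S_+$. For $-1/4\le t\le1$, define
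\[
\theta=t+\frac14,\qquad \eta=\theta\Big(\phi+\frac\delta5\Big)-\frac{|x|^2}2 .
\]
Then $\eta(0)=\delta/20$ and $\eta\le\frac32\delta-\frac3{16}|x|^2$. Moreover $\eta\le0$ at $t=-1/4$ and on $\{1\}\times S_+$. Hence $\eta_+^{2d}/s$ attains a positive maximum at some $z_*=(t_*,x_*)$ with $t_*>-1/4$. If $t_*=1$, then $x_*\notin S_+$ and $s(z_*)\ge\lambda$.

Suppose that $t_*<1$. At $z_*$ the first order condition and \eqref{eq:D} give $\Delta\phi=2d\,D\eta/\eta$, so that $|\nabla^2\phi|^2\ge4d(D\eta)^2/\eta^2$. The second order condition and \eqref{eq:L} give
\[
0\ge 2d\,\frac{\eta\Lc\eta-(D\eta)^2-s|\nabla\eta|^2}{\eta^2}+|\nabla^2\phi|^2 .
\]
Since $\Lc\eta=2D\phi-|v|^2-ds=-(d+2)s$, we obtain
\[
(D\eta)^2\le s\big(|\nabla\eta|^2+(d+2)\eta\big).
\]
Put $w=v-x/\theta$ and $a=\eta/\theta^2+|w|^2/2$. A direct computation shows that $\nabla\eta=\theta w$ and $D\eta=\theta(a-s)$. Therefore $(a-s)^2\le(d+2)sa$, which implies $a\le(d+4)s$. As $\theta^2\le2$, we conclude that $\eta\le2(d+4)s$ at $z_*$.

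In both cases,
\[
\frac{(\delta/20)^{2d}}{s(0)}\le\frac{\eta(z_*)^{2d}}{s(z_*)}\le\Big(\frac{3\delta}2\Big)^{2d}\max\Big\{\frac1\lambda,\frac{4(d+4)}{3\delta}\Big\}.
\]
The result follows since $\delta\ge G_1/2$.
\end{proof}

The second lemma is a local gradient bound. We denote by $B_r$ the ball of $\R^{1+d}$ with radius $r$ centered at the origin.

\begin{lemma}\label{lem:upper}
If a classical solution satisfies $|\phi|\le m$ and $s\ge s_0>0$ on $\overline B_r$, then $E\le C$ on $B_{r/2}$, where $C$ depends only on $d,r,m$ and $s_0$.
\end{lemma}

\begin{proof}
Let $b=\X\log s=(\Delta\phi,\nabla s/\sqrt s)$, so that $\beta\cdot b\ge|b|^2$ and $|\beta|\le2|b|$. For $g=3\log E-\log s$ we have $3\X\log E=\X g+b$. By \eqref{eq:L} and \eqref{eq:Lw},
\[
\Lc g\ge\beta\cdot(\X g+b)-\tfrac13|\X g+b|^2\ge\tfrac13|b|^2-2|b||\X g|-\tfrac23|\X g|^2\ge-4|\X g|^2 .
\]
Set $\chi=r^2-t^2-|x|^2$ and $\omega=m+1-\phi\in[1,2m+1]$. Consider a maximum point in $B_r$ of $g+6\log\chi-\frac1{16}\log\omega$. At this point $\X g=-6\X\chi/\chi+\X\omega/(16\omega)$. Since $\Lc\omega=0$, the second order condition yields
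\[
0\ge\frac{|\X\phi|^2}{32\,\omega^2}+\frac{6\Lc\chi}\chi-\frac{294|\X\chi|^2}{\chi^2}.
\]
Now $|\X\phi|^2=s^2+|v|^4/4\ge E^2/2$, whereas $|\Lc\chi|+|\X\chi|^2\le C(1+E)$. Hence $\chi^2E\le C$ at the maximum point, and so $\chi^6E^3/s\le C$ there. By the bounds on $\omega$, the last inequality holds throughout $B_r$ with a larger constant. We conclude using $s\le E$.
\end{proof}

We now combine the two lemmas, in a frame and at a scale selected by the defect.

\begin{theorem}[Uniform second order estimate]\label{th:main}
Every classical solution on $[0,1]$ satisfies \eqref{eq:main}. Moreover, if $z=(t,x)$ and $0<3T\le\min\{t,1-t\}$, then
\begin{equation}\label{eq:twosided}
c\,G_T(z)\le T s(z)\le C\,G_T(z).
\end{equation}
\end{theorem}

\begin{proof}
Fix such $z$ and $T$. By translation and scaling we may assume that $z=0$, that $T=1$, and that $\phi$ is defined on $[-3,3]$. Let
\[
k(p,\xi)=\kappa\big((-1,p-\xi),(1,p+\xi)\big)=\phi(-1,p-\xi)-\phi(1,p+\xi)+|\xi|^2>0.
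\]
For $|t|<1$, let $\Gamma(t,x)$ be the minimum over $y,y'$ of $\kappa((-1,y),(t,x))+\kappa((t,x),(1,y'))$. Completing the square gives
\[
\Gamma(t,x)=\min_{p,\xi}\Big[k(p,\xi)+\frac{|x-p-t\xi|^2}{1-t^2}\Big].
\]
Let $(p_0,\xi_0)$ attain $\Gamma(0)=G_1(0)$. By a change of frame, a scaling in space and the addition of a constant, we may assume that
\[
\xi_0=0,\qquad G_1(0)=k(p_0,0)+|p_0|^2=1,\qquad\phi(-1,p_0)=0.
\]
Then $|p_0|\le1$ and $\phi(1,p_0)\ge-1$, so that \eqref{eq:kappa} gives
\begin{equation}\label{eq:trap}
-1-\frac{|x-p_0|^2}{2(1-t)}\le\phi(t,x)\le\frac{|x-p_0|^2}{2(1+t)} .
\end{equation}
In particular $|\phi|\le2$ on $\overline B_r$, where $r:=1/20$. Using the lower bound in \eqref{eq:trap} at $t=-1$ and the upper bound at $t=1$, we also get
\begin{equation}\label{eq:k}
k(p,\xi)\ge-1+\tfrac12\big(|\xi|^2-|p-p_0|^2\big).
\end{equation}

We claim that $\Gamma\ge1/4$ on $\overline B_r$. Otherwise there are $(t,x)\in\overline B_r$ and $(p,\xi)$ such that $k(p,\xi)+|x-p-t\xi|^2<1/4$. Then $|p|\le\frac12+r+r|\xi|$, while \eqref{eq:k} implies $|\xi|\le3+|p|$. Hence $|\xi|\le4$, and by the triangle inequality
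\[
1=\sqrt{\Gamma(0)}\le\sqrt{k(p,\xi)+|p|^2}\le\tfrac12+|x-t\xi|\le\tfrac12+5r<1,
\]
a contradiction.

By the integral formula in \eqref{eq:kappa}, shortening a segment decreases its defect. Thus $G_2\ge\Gamma\ge1/4$ on $\overline B_r$, and lemma \ref{lem:lower} with $S_\pm=\R^d$ gives $s\ge c$ on $\overline B_r$. Lemma \ref{lem:upper} then gives $E\le C$ on $B_{r/2}$. In particular $c\le s(0)\le C$, which is \eqref{eq:twosided}. By the elliptic estimates recalled after \eqref{eq:A}, we also have $|\nabla^2\phi(0)|+|\nabla\sqrt s(0)|\le C$. In the original variables this bound becomes $C/T$, and we choose $3T=\min\{t,1-t\}$.
\end{proof}

\subsection{Existence}

We call a function \emph{symmetric} if it is even and $2$-periodic in each space variable. Every function on $\Omega$ has a symmetric extension. The gradient of a smooth symmetric function is tangent to the faces of $\Omega$ and vanishes at $x=0$. The following existence result is obtained by the method of \cite{Lions,Munoz,Porretta}. We include the proof for our coupling.

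\begin{proposition}\label{prop:exist}
Let $\mu>0$ and let $\rho^{in},\rho^f$ be smooth, positive and symmetric, with unit mass on $\Omega$. There exists a symmetric classical solution on $[0,1]$ such that $\rho=\mu/s$ equals $\rho^{in}$ at $t=0$ and $\rho^f$ at $t=1$. It satisfies $\rho\le\max\{\|\rho^{in}\|_\infty,\|\rho^f\|_\infty\}$.
\end{proposition}

\begin{proof}
We first derive a priori bounds for a solution normalized by $\phi(1/2,0)=0$. Here the constants may depend on $\mu$ and on the data. By \eqref{eq:L}, $s$ attains its minimum $s_0$ at $t=0$ or $t=1$, which is the stated bound on $\rho$.

Let $m=1+\|\phi\|_\infty$ and $f=\phi/m+2(1-2t)$. Then $\Lc f=0$ and $|f|\le3$, with $f\ge1$ at $t=0$ and $f\le-1$ at $t=1$. Consider a maximum point of $w=(|v|^2+\varepsilon f^2)/2$. If it is interior, we use \eqref{eq:Lw}, the condition $\X w=0$ and the identity $\sum_j|\X v_j|^2=|\nabla s|^2+s|\nabla^2\phi|^2$ to obtain
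\[
0\ge\Lc w\ge-3\varepsilon|\beta||\X f|+\frac{s_0}{d+4}|\beta|^2+\varepsilon|\X f|^2 .
\]
For $\varepsilon=s_0/(9(d+4))$ this forces $\X f=0$, hence $v=0$ at that point. If the maximum is at $t=0$ then $Dw\le0$ there, and if it is at $t=1$ then $Dw\ge0$. Since
\[
Dw=-v\cdot\nabla s+\frac{\varepsilon f}m\Big(\frac{|v|^2}2-s-4m\Big)
\]
and $s$ is prescribed at these times, we get $|v|\le Cm$ at that point. In all cases $\|v\|_\infty\le Cm$.

By \eqref{eq:kappa}, $\phi(0,\cdot)\ge-d$ and $\phi(1,\cdot)\le d$ on $\Omega$. By \eqref{eq:gap}, $\Kc(\phi)=\Bc(\rho,v)-\mu\ge-\mu$. Hence $\phi(0,\cdot)$ and $\phi(1,\cdot)$ are bounded in $L^1(\Omega)$. As $\phi$ decreases in time, the maximum of $|\phi|$ is attained at one of these two times. Averaging over a cube of side $r$ gives $m\le Crm+Cr^{-d}$, and a small $r$ yields $m\le C$. Thus $v$ is bounded. Consequently $E$ is bounded at $t=0,1$, and then everywhere by \eqref{eq:Lw} and the maximum principle.

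The matrix $A$ in \eqref{eq:A} is therefore uniformly elliptic. At $t=0,1$, the functions $\partial_{x_j}\phi$ have the prescribed conormal derivatives $\partial_{x_j}(1/s)$, and $\partial_t\phi$ has the Dirichlet values $-s-|v|^2/2$. We apply the boundary De Giorgi--Nash estimates \cite{GT,Lieberman} first to $\partial_{x_j}\phi$ and then to $\partial_t\phi$, and iterate with the Schauder estimates in the same order. This bounds $\phi$ in $C^k(\overline Q)$ for every $k$.

We now use the continuity method, interpolating linearly between the given data and the uniform ones, for which $\phi=-\mu t$ is a solution. The bounds above are uniform along the interpolation and give closedness. For openness, consider on symmetric functions the map
\[
\phi\mapsto\big(\partial_t\rho+\dv(\rho v),\ \rho(0,\cdot),\ \rho(1,\cdot)\big),\qquad\rho=\mu/s[\phi].
\]
It sends an open subset of $C^{2,\alpha}/\R$ to the space of triples $(g,g_0,g_1)\in C^{\alpha}\times C^{1,\alpha}\times C^{1,\alpha}$ with $\int_Qg=\int_\Omega(g_1-g_0)$. Its differential is the conormal problem for the matrix $\mu A$, which is an isomorphism between these spaces. We conclude by the inverse function theorem and elliptic regularity.
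\end{proof}

\section{The continuous barrier problem}\label{sec:measures}

From now on $\rho^{in}$ and $\rho^f$ are arbitrary probability measures on $\Omega$.

\begin{theorem}[Regularity and positivity]\label{th:measures}
For every $\mu>0$ there is a symmetric potential $\phi^\mu\in C^{1,1}_{loc}((0,1)\times\R^d)$, unique up to a constant, with the following properties. We write $v^\mu=\nabla\phi^\mu$, $s^\mu=s[\phi^\mu]$ and $Z=\{z\in Q:s^\mu(z)=0\}$.
\begin{enumerate}
\item We have $s^\mu\ge0$, and $v^\mu(t,\cdot)$ and $\sqrt{s^\mu(t,\cdot)}$ are $\Lambda(t)$-Lipschitz. The set $Z$ is Lebesgue negligible and $\phi^\mu$ is real analytic on $Q\setminus Z$.
\item Problem \eqref{eq:P} has a minimizer. Every minimizer has the form $(\rho^\mu,v^\mu)$, where the singular part of $\rho^\mu$ is concentrated on $Z$ and
\begin{equation}\label{eq:pos}
(\rho^\mu)^a=\frac\mu{s^\mu}\ge\frac{\mu}{(\sqrt\mu+\sqrt d\,\Lambda(t))^2}.
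\end{equation}
\item For every admissible pair $(\tilde\rho,\tilde u)$,
\begin{equation}\label{eq:star}
\Bc(\rho^\mu,v^\mu)+\int_Q\Big(s^\mu+\frac12|\tilde u-v^\mu|^2\Big)\ed\tilde\rho\le\Bc(\tilde\rho,\tilde u)+\mu .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_n$ be the Neumann heat semigroup of $\Omega$ at time $1/n$, which acts on symmetric functions by Gaussian convolution. Let $\phi_n$ be given by proposition \ref{prop:exist} for the data $P_n\rho^{in}$ and $P_n\rho^f$, with $\phi_n(1/2,0)=0$. We write $v_n$, $s_n$, $\rho_n=\mu/s_n$ and $\Bc_n=\Bc(\rho_n,v_n)$ for the associated quantities.

Since $\rho_n(t,\cdot)$ has unit mass, $\min_\Omega s_n(t,\cdot)\le\mu$. Also $v_n(t,0)=0$. Theorem \ref{th:main} therefore gives
\[
|v_n|\le\sqrt d\,\Lambda(t),\qquad\sqrt{s_n}\le\sqrt\mu+\sqrt d\,\Lambda(t).
\]
By \eqref{eq:D}, the time derivatives of $v_n$ and $\sqrt{s_n}$ are locally bounded as well. Thus $\phi_n$ is bounded in $C^{1,1}_{loc}$, and the bound is uniform for $\mu\le1$. A subsequence converges in $C^1_{loc}$ to a function $\phi^\mu$ satisfying the same estimates. By Fatou's lemma, $\int_\Omega\mu/s^\mu(t,x)\ed x\le1$ for every $t$, so every time slice of $Z$ is negligible. Outside $Z$ the equation is locally uniformly elliptic with analytic coefficients, so $\phi^\mu$ is analytic there. This proves (1) and the inequality in \eqref{eq:pos}.

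Set $\psi_n=P_n\phi_n$. Jensen's inequality, the symmetry of $P_n$ together with \eqref{eq:gap}, and the $C^{1,1}$ bounds give respectively
\begin{equation}\label{eq:psin}
s[\psi_n]\ge P_ns_n>0,\qquad\Kc(\psi_n)=\Bc_n-\mu,\qquad\psi_n\to\phi^\mu\text{ in }C^1_{loc}.
\end{equation}
Applying \eqref{eq:gap} to $\psi_n$ and a geodesic, we find $\Bc_n\le\Wc+\mu$. The curves $\rho_n$ are therefore equicontinuous for $W_2$, and a subsequence converges uniformly to a curve $\rho^\mu$ from $\rho^{in}$ to $\rho^f$. As $v_n\to v^\mu$ locally uniformly, $(\rho^\mu,v^\mu)$ is admissible and its action is at most $\liminf\Bc_n$. On $Q\setminus Z$ we have $\rho_n\to\mu/s^\mu$ locally uniformly, so $\rho^\mu$ has the form stated in (2). Inequality \eqref{eq:star} follows by applying \eqref{eq:gap} to $\psi_n$ and $(\tilde\rho,\tilde u)$ and using Fatou's lemma.

By \eqref{eq:pos}, $\Jc(\rho^\mu)$ is finite. Let $(\tilde\rho,\tilde u)$ have finite cost and set $q=\tilde\rho^as^\mu/\mu$. By \eqref{eq:star}, its cost exceeds that of $(\rho^\mu,v^\mu)$ by at least
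\[
\mu\int_Q(q-1-\log q)+\int_Qs^\mu\ed\tilde\rho^\perp+\frac12\int_Q|\tilde u-v^\mu|^2\ed\tilde\rho .
\]
All three terms are nonnegative, which proves (2). All minimizers have the same value of $\Jc$, hence of $\Bc$, so (3) holds for each of them. Finally, any minimizer determines $s^\mu$ and $v^\mu$ almost everywhere, and therefore determines $\phi^\mu$ up to a constant.
\end{proof}

We denote by $m_\mu=1-\int_Q\mu/s^\mu$ the mass of the singular part, and by $Z_t$ the slice of $Z$ at time $t$. We call a compact set $S\subset\Omega$ \emph{thin} if $\int_\Omega\dist(x,S)^{-2}\ed x<\infty$. Equivalently $\sum_{j\ge0}2^{-j(d-2)}N_j<\infty$, where $N_j$ is the least number of balls of radius $2^{-j}$ covering $S$. In particular, Lipschitz images of thin sets are thin. For $d\le2$ only the empty set is thin. For $d\ge3$ finite sets are thin, and thin sets are $\mathcal H^{d-2}$-negligible.

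\begin{theorem}[The singular set]\label{th:singular}
The following holds.
\begin{enumerate}
\item The set $Z$ is a disjoint union of segments $\{(t,(1-t)y+ty'):0<t<1\}$, and each $Z_t$ is thin. The singular part of any minimizer is transported along these segments. Each of $\rho^{in}$ and $\rho^f$ gives mass at least $m_\mu$ to some thin set.
\item If one of the data vanishes on all thin sets, then $m_\mu=0$ and the minimizer is unique.
\item If $d\le2$, or if both data have bounded densities, then $Z=\emptyset$. The minimizer is then unique and real analytic on $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The flows of $v_n$ and $v^\mu$ preserve $\Omega$, and the former converge locally uniformly to the latter. By \eqref{eq:D} and \eqref{eq:main}, a trajectory $Y_n$ of $v_n$ satisfies
\[
\Big|\frac{\mathrm d}{\mathrm dt}\log s_n(t,Y_n)\Big|\le\sqrt d\,\Lambda(t),\qquad|\ddot Y_n|=|\nabla s_n(t,Y_n)|\le2\Lambda(t)\sqrt{s_n(t,Y_n)} .
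\]
In the limit, a trajectory of $v^\mu$ which meets $Z$ stays in $Z$ for all $t\in(0,1)$, and it is affine. Since $v^\mu$ is Lipschitz, every minimizer is transported by its flow \cite[Proposition 8.1.8]{AGS}. Its singular part at time $t$ is thus the image of $\rho^\mu_{1/2}|_{Z_{1/2}}$ under the Lipschitz map $x\mapsto x+(t-\frac12)v^\mu(\frac12,x)$.

If $Z_t\neq\emptyset$, then $s^\mu(t,x)\le\Lambda(t)^2\dist(x,Z_t)^2$, and therefore
\[
\int_\Omega\dist(x,Z_t)^{-2}\ed x\le\Lambda(t)^2/\mu .
\]
So $Z_t$ is thin. Letting $t\to0$ and $t\to1$, we see that each datum dominates the image of $\rho^\mu_{1/2}|_{Z_{1/2}}$ under a Lipschitz map. This proves (1). Point (2) and the case $d\le2$ of (3) follow from (1) and theorem \ref{th:measures}. For bounded data, proposition \ref{prop:exist} bounds $s_n$ from below uniformly in $n$.
\end{proof}

The next result is a converse. It shows that the singular part does occur, and that the linear dependence on $\mu$ in \eqref{eq:pos} cannot be improved.

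\begin{theorem}[Persistence of singularities]\label{th:sharp}
Let $S=\frac12(\supp\rho^{in}+\supp\rho^f)$. For all $\mu>0$ and $x\in\Omega$,
\begin{equation}\label{eq:dist}
s^\mu(\tfrac12,x)\ge c\dist(x,S)^2,\qquad\text{and hence}\qquad m_\mu\ge1-C\mu\int_\Omega\dist(y,S)^{-2}\ed y .
\end{equation}
In particular, if $d\ge3$ and the data have finite support, then $m_\mu=1-O(\mu)$. For every $d\ge3$ there are data for which \eqref{eq:P} has several minimizers whenever $\mu$ is small.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Let $S_-$ and $S_+$ be the symmetric extensions of the closed $\varepsilon$-neighborhoods in $\Omega$ of $\supp\rho^{in}$ and $\supp\rho^f$. Outside these sets, $P_n\rho^{in}$ and $P_n\rho^f$ tend to zero uniformly. Lemma \ref{lem:lower} thus applies to $\phi_n$ with $t_0=T=1/2$ and $\lambda=\lambda_n\to\infty$.

The map folding $\R^d$ onto $\Omega$ by reflections is $1$-Lipschitz, fixes $x$, and preserves $\phi_n$ and $S_\pm$. Hence the two minima in $G_{1/2}$ are attained at points $y_\pm\in S_\pm\cap\Omega$. By the parallelogram identity,
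\[
G_{1/2}\big((\tfrac12,x);S_-,S_+\big)=\kappa\big((0,y_-),(1,y_+)\big)+2\Big|x-\frac{y_-+y_+}2\Big|^2\ge2\big(\dist(x,S)-\varepsilon\big)_+^2 .
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives the first inequality. The second follows because the singular mass does not depend on time, by theorem \ref{th:singular}.

For the last statement, let $a_1,b_1,a_2,b_2$ be the consecutive vertices of a square in $\Omega$. Take $\rho^{in}=\frac12(\delta_{a_1}+\delta_{a_2})$ and $\rho^f=\frac12(\delta_{b_1}+\delta_{b_2})$. By theorem \ref{th:singular}, the singular part of a minimizer is $\sum_{i,j}\pi_{ij}\delta_{(1-t)a_i+tb_j}$, where $\pi\ge0$ has total mass $m_\mu$ and row and column sums at most $1/2$. For small $\mu$ we have $m_\mu>1/2$, so all these sums are positive. There is then a different nonnegative matrix with the same sums. Substituting it for $\pi$ changes neither $\Jc$ nor $\Bc$, since the four segments have equal length.
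\end{proof}

\begin{remark}
For two Dirac masses with midpoint $x_0$, $d\ge3$ and $\mu$ small, we have $Z_{1/2}=\{x_0\}$. The density $\mu/s^\mu(\frac12,x)$ is then bounded above and below by dimensional multiples of $\mu|x-x_0|^{-2}$. So the square root in \eqref{eq:main} cannot be replaced by a smaller power.
\end{remark}

\section{Convergence of the finite volume scheme}\label{sec:discrete}

\subsection{Discrete problem}

We recall the scheme of \cite{NT} with linear reconstruction. It uses two nested admissible meshes of $\Omega$ with convex cells, a coarse one and a fine one, which may coincide. Let $h$ be the largest diameter of a coarse cell. A fine cell $K$ has volume $m_K$, center $\mathbf x_K\in K$ and set of internal faces $\Sigma_K$. A face $\sigma=K|L$ has area $m_\sigma$ and unit normal $\boldsymbol n_\sigma$. We assume that the segment $[\mathbf x_K,\mathbf x_L]$ crosses $\sigma$ orthogonally at its barycenter, which splits its length as $d_\sigma=d_{K,\sigma}+d_{L,\sigma}$. We also assume that, for a fixed $\zeta>0$,
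\begin{equation}\label{eq:mesh}
m_K\ge\zeta h^d,\quad m_\sigma\ge\zeta h^{d-1},\quad d_\sigma\ge\zeta h,\quad\sum_{\sigma\in\Sigma_K}m_\sigma d_{K,\sigma}\,\boldsymbol n_\sigma\otimes\boldsymbol n_\sigma\le m_K\mathrm{Id}.
\end{equation}
This covers uniform Cartesian grids, quasi-uniform and uniformly acute triangulations, and the subdivisions of the latter introduced in \cite{NT}.

Let $\tau=1/(N+1)$. The unknowns are nonnegative densities $\brho^0,\dots,\brho^{N+1}$, constant on coarse cells, and fluxes $F^k_{K,\sigma}=-F^k_{L,\sigma}$ on the internal fine faces. They satisfy
\begin{equation}\label{eq:ce}
m_K\frac{\rho^k_K-\rho^{k-1}_K}\tau+\sum_{\sigma\in\Sigma_K}m_\sigma F^k_{K,\sigma}=0,\qquad1\le k\le N+1,
\end{equation}
with $\brho^0=\Pi\rho^{in}$ and $\brho^{N+1}=\Pi\rho^f$. Here $\Pi$ averages over the coarse cells, regarded as a Borel partition. Writing $\bar\rho^k_K=(\rho^k_K+\rho^{k-1}_K)/2$, the discrete action is
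\[
\Bc_h(\brho,\bF)=\sum_{k=1}^{N+1}\tau\sum_{\sigma=K|L}\frac{|F^k_{K,\sigma}|^2}{2\rho^k_\sigma}m_\sigma d_\sigma,\qquad\rho^k_\sigma=\frac{d_{K,\sigma}\bar\rho^k_K+d_{L,\sigma}\bar\rho^k_L}{d_\sigma},
\]
with the convention $0/0=0$. We denote by $(\brho^\mu,\bF^\mu)$ the unique minimizer of $\Bc_h-\mu\sum_{k=1}^N\tau\int_\Omega\log\brho^k$, see \cite[Section 4]{NT}. To a discrete curve $\brho$ we associate the function $\rho_h$ on $Q$ which equals $\brho^k$ for $|t-k\tau|<\tau/2$.

\subsection{Convergence}

We will use the following consequence of \cite[Proposition 3.3]{NT}. Suppose that $\rho>0$ and $\phi$ are smooth on $\overline Q$, with $\partial_t\rho+\dv(\rho\nabla\phi)=0$ and no flux through $\partial\Omega$. Then the densities $\Pi\rho(k\tau,\cdot)$ satisfy \eqref{eq:ce} with fluxes whose action is at most $\Bc(\rho,\nabla\phi)+O(h+\tau)$. To handle rough data we also need a controllability estimate, which we adapt from \cite{Lavenant} to nested meshes.

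\begin{lemma}\label{lem:control}
Let $\nu,\nu'$ be probability measures on $\Omega$ and let $j\ge1$. There is a solution of \eqref{eq:ce} joining $\Pi\nu$ to $\Pi\nu'$ in $2j$ steps with action at most $C(W_2^2(\nu,\nu')+h^2)/(j\tau)$, where $C$ depends only on $d$ and $\zeta$.
\end{lemma}

\begin{proof}
Since the action is convex, we can integrate along an optimal plan and reduce to $\nu=\delta_x$, $\nu'=\delta_y$. Join the coarse cells of $x$ and $y$ by a generic segment, and let $U$ be the union of the coarse cells it meets. Then $|U|\le C(|x-y|+h)h^{d-1}$, and the fine cells in $U$ form a connected graph. Along a spanning tree of this graph there is a flux $\boldsymbol G$ with discrete divergence $\Pi\delta_x-\mathbf 1_U/|U|$ and with $m_\sigma|G_{K,\sigma}|\le1$. For $k\le j$, set
\[
\brho^k=\Big(1-\frac{k^2}{j^2}\Big)\Pi\delta_x+\frac{k^2}{j^2}\frac{\mathbf 1_U}{|U|},\qquad\bF^k=\frac{2k-1}{j^2\tau}\,\boldsymbol G .
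\]
This solves \eqref{eq:ce}, and $\rho^k_\sigma\ge(2k-1)^2/(4j^2|U|)$ on the faces of the tree. There are at most $|U|/(\zeta h^d)$ such faces, so the action is at most
\[
\frac{2|U|}{j\tau}\sum_{\sigma\text{ in the tree}}\frac{d_\sigma}{m_\sigma}\le\frac{C|U|^2h^{2-2d}}{j\tau}\le\frac{C(|x-y|+h)^2}{j\tau}.
\]
The same construction, reversed, joins $\mathbf 1_U/|U|$ to $\Pi\delta_y$.
\end{proof}

\begin{theorem}[Convergence of the density]\label{th:discrete}
Fix $\mu>0$ and arbitrary data. As $h,\tau\to0$, with no condition on their ratio, $\rho^\mu_h\to\mu/s^\mu$ in measure on $Q$, and
\[
\|\rho_h^\mu-\mu/s^\mu\|_{L^1(Q)}\longrightarrow m_\mu .
\]
In particular, the scheme converges strongly in $L^1$ if $d\le2$ or if one datum is absolutely continuous. It does not if $d\ge3$, the data have finite support and $\mu$ is small.
\end{theorem}

\begin{proof}
We use the notation of the proof of theorem \ref{th:measures}. For the moment $n$ is fixed and large, and $o(1)$ refers to $h,\tau\to0$.

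We first bound the discrete action from below. Let $\psi^k_K=\psi_n((k-\frac12)\tau,\mathbf x_K)$. On each face we use the inequality $F^2/(2p)\ge Fg-pg^2/2$, with $g=(\psi^k_L-\psi^k_K)/d_\sigma$. By \eqref{eq:ce} and the last condition in \eqref{eq:mesh}, every discrete curve satisfies
\[
\Bc_h(\brho,\bF)\ge\sum_{k,K}m_K\Big[\psi^k_K(\rho^k_K-\rho^{k-1}_K)-\frac\tau2\bar\rho^k_K\big|\nabla\psi_n((k-\tfrac12)\tau,\mathbf x_K)\big|^2\Big]-o(1).
\]
We sum by parts in time. Since $\psi_n$ is smooth and each $\brho^k$ has unit mass, \eqref{eq:psin} gives
\begin{equation}\label{eq:low}
\Bc_h(\brho^\mu,\bF^\mu)\ge\Bc_n-\mu+\int_Qs[\psi_n]\,\rho^\mu_h-o(1).
\end{equation}

Next we build a competitor $(\tilde\brho,\tilde\bF)$. Set
\[
\varepsilon_n=W_2(\rho^{in},P_n\rho^{in})+W_2(\rho^f,P_n\rho^f)+1/n,\qquad j=\lceil\varepsilon_n/\tau\rceil .
\]
In the first $2j$ steps we join $\Pi\rho^{in}$ to $\Pi P_n\rho^{in}$ by lemma \ref{lem:control}, and in the last $2j$ steps we join $\Pi P_n\rho^f$ to $\Pi\rho^f$. In the remaining steps we use the discretization of $(\rho_n,\phi_n)$ recalled above, compressed in time by the factor $1-4j\tau$. Since $\Bc_n\le\Wc+\mu$,
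\[
\Bc_h(\tilde\brho,\tilde\bF)\le\Bc_n+C\varepsilon_n+o(1),
\]
with $C$ independent of $n$. We compare the minimizer with its convex combinations with this competitor, and let the weight of the latter tend to zero. By the convexity of $\Bc_h$,
\begin{equation}\label{eq:up}
\Bc_h(\brho^\mu,\bF^\mu)+\mu\sum_{k=1}^N\tau\int_\Omega\Big(\frac{\tilde\brho^k}{(\brho^\mu)^k}-1\Big)\le\Bc_n+C\varepsilon_n+o(1).
\end{equation}

Let $U\subset Q\setminus Z$ be compact. Combining \eqref{eq:low} and \eqref{eq:up} and discarding nonnegative terms, we get
\[
\int_U\Big(\frac{s[\psi_n]}\mu\,\rho^\mu_h+\frac{\tilde\rho_h}{\rho^\mu_h}\Big)\le2+\frac{C\varepsilon_n}\mu+o(1).
\]
As $h,\tau\to0$, the function $\tilde\rho_h$ converges uniformly on $U$ to $\rho_n((t-2\varepsilon_n)/(1-4\varepsilon_n),x)$. As $n\to\infty$, this function and $s[\psi_n]$ converge uniformly on $U$ to $\mu/s^\mu$ and $s^\mu$, which are bounded away from zero there. Setting $q_h=\rho_h^\mu s^\mu/\mu$, we deduce that
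\[
\limsup_{h,\tau\to0}\int_U\Big(q_h+\frac1{q_h}-2\Big)\le2\,|Q\setminus U| .
\]
Since $|Q\setminus U|$ can be made arbitrarily small, $q_h\to1$ in measure. Finally,
\[
\|\rho^\mu_h-\mu/s^\mu\|_{L^1(Q)}=m_\mu+2\int_Q(\mu/s^\mu-\rho^\mu_h)_+ ,
\]
and the last integral tends to zero by dominated convergence.
\end{proof}

\begin{remark}
For $\mu\le1$, theorem \ref{th:discrete} and \eqref{eq:pos} show that $\rho^\mu_h\ge c\mu t^2(1-t)^2$ outside a set whose volume tends to zero, with $c$ independent of the mesh and of the data. When $m_\mu>0$, a mass $m_\mu$ concentrates on a set of vanishing volume.
\end{remark}

\section{The end of the central path}\label{sec:limit}

We normalize $\phi^\mu(1/2,0)=0$. An \emph{optimal potential} is a Lipschitz function $\psi$ on $\overline Q$ with $s[\psi]\ge0$ almost everywhere and $\Kc(\psi)=\Wc$. We say that \emph{strict complementarity} holds if there are a geodesic $(\rho,u)$ and an optimal potential $\psi$ such that $s[\psi]>0$ almost everywhere on the vacuum $V=\{\rho^a=0\}$.

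\begin{theorem}[Convergence of the potential]\label{th:limit}
The family $(\phi^\mu)_{0<\mu\le1}$ is bounded in $C^{1,1}_{loc}(Q)$, and the following holds as $\mu\to0$.
\begin{enumerate}
\item For arbitrary data and any geodesic $(\rho,u)$, $v^\mu$ converges to a representative of $u$, and $s^\mu$ converges to zero, locally uniformly on $Q\cap\supp\rho$.
\item Under strict complementarity, $\phi^\mu$ converges in $C^1_{loc}(Q)$ to a function $\phi^0$. Up to negligible sets, its slack $s^0$ is positive exactly on $V$. It is the analytic center, in the sense that $\int_V\log(s[\psi]/s^0)\le0$ for every optimal potential $\psi$. Moreover,
\[
\Bc(\rho^\mu,v^\mu)=\Wc+\mu|V|+o(\mu).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The $C^{1,1}$ bound was obtained in the proof of theorem \ref{th:measures}. Set $e_\mu=(\Bc(\rho^\mu,v^\mu)-\Wc)/\mu\ge0$. For any geodesic $(\hat\rho,\hat u)$, inequality \eqref{eq:star} reads
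\begin{equation}\label{eq:e}
\int_Q\Big(s^\mu+\frac12|\hat u-v^\mu|^2\Big)\ed\hat\rho\le\mu(1-e_\mu).
\end{equation}
Hence every cluster point of $\phi^\mu$ in $C^1_{loc}$ has slack zero and gradient $\hat u$, $\hat\rho$-almost everywhere. By continuity this determines the slack and the gradient on $Q\cap\supp\hat\rho$, which proves (1).

For (2), take a sequence $\mu\to0$ along which $\phi^\mu\to\phi^0$, $e_\mu\to e$, and the curves $\rho^\mu$ converge to a curve $\rho^0$. Set $v^0=\nabla\phi^0$. As in the proof of theorem \ref{th:measures}, $(\rho^0,v^0)$ is admissible with action at most $\Wc$, so it is a geodesic.

We first show that $e\le|V|$. For $\varepsilon\in(0,1)$, the curve $\hat\rho=(1-\varepsilon)\rho^0+\varepsilon\rho$, with the same combination of the momenta, is a geodesic by convexity. Let $U\subset Q\setminus V$ be a compact set, negligible for $(\rho^0)^\perp$, on which $g=\hat\rho^a$ is positive and continuous. By Lusin's theorem, $|U|$ can be taken arbitrarily close to $1-|V|$. From \eqref{eq:e} and the inequality $a\ge2-1/a$ we get
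\[
1-e_\mu\ge\int_U\frac{g\,s^\mu}\mu\ge2|U|-\int_U\frac1g\ed\rho^\mu .
\]
Since $\mathbf 1_U/g$ is upper semicontinuous, the upper limit of the last integral is at most $\int_Ug^{-1}\ed\rho^0\le|U|/(1-\varepsilon)$. Letting $|U|\to1-|V|$ and then $\varepsilon\to0$ gives $e\le|V|$.

Now let $\psi$ be an optimal potential. We mollify its symmetric extension in time and space, apply \eqref{eq:gap} on compact subintervals of $(0,1)$, and use Jensen's inequality and Fatou's lemma. This gives $\int_Qs[\psi]/s^\mu\le e_\mu$. Choosing $\psi$ as in the definition of strict complementarity, Fatou's lemma shows that $s^0>0$ almost everywhere on $V$. For general $\psi$ it gives $\int_Vs[\psi]/s^0\le|V|$, which implies the logarithmic inequality. Outside $V$ we have $s^0=0$ and $v^0=u$ almost everywhere, by (1).

Finally, let $\phi^1$ be any cluster point, with slack $s^1$ and gradient $v^1$. We write \eqref{eq:star} for a parameter $\mu'$ with the competitor $(\rho^\mu,v^\mu)$, and let $\mu'\to0$ along a sequence defining $\phi^1$. We obtain $\int_Q(s^1+\frac12|v^1-v^\mu|^2)/s^\mu\le e_\mu$, and therefore
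\[
\int_V\frac{s^1+\frac12|v^1-v^0|^2}{s^0}\le e\le|V| .
\]
The choice $\phi^1=\phi^0$ shows that $e=|V|$, which is the expansion of the action. In general, we add the inequality obtained by exchanging $\phi^0$ and $\phi^1$. Since $s^1/s^0+s^0/s^1\ge2$, we find that $s^1=s^0$ and $v^1=v^0$ almost everywhere on $V$. The same holds outside $V$, so $\phi^1=\phi^0$.
\end{proof}

\begin{remark}
Strict complementarity holds in the translation and compression tests of \cite[Section 5.2]{NT}. There the flow $Y_t$ of the exact potential is affine and invertible, and it suffices to add to this potential $\varepsilon(1-t)\dist(Y_t^{-1}(x),\supp\rho^{in})^2$ with $\varepsilon>0$ small. In such cases the density created by the barrier in the vacuum is asymptotic to $\mu/s^0$.
\end{remark}

\section{Perspectives}

We have shown that the logarithmic barrier has a regularizing effect at the continuous level, governed by an estimate that is uniform in the data and in $\mu$. Three questions are left open.
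\begin{enumerate}
\item We do not know whether \eqref{eq:pos} holds in every cell, with a constant independent of the mesh. Our proof relies on maximum principles which are not available for the discrete system.
\item We used reflections to remove the boundary. On a general convex domain the changes of frame in theorem \ref{th:main} do not preserve the no-flux condition, so a different argument is needed near $\partial\Omega$.
\item Theorem \ref{th:main} shows that the linearized equation is uniformly elliptic in coordinates which follow the flow and measure lengths in units of $\sqrt{\mu/\rho}$. This may help in designing preconditioners and in explaining the iteration counts observed in \cite{FTNB}, but it does not by itself bound the number of Newton steps.
\end{enumerate}

\end{document}
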